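# What one tie-line discloses about a generic region in distributed Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual decomposition solves the Optimal Power Flow (OPF) problem by exchanging three numbers per tie-line, and is often motivated by confidentiality. We ask exactly which regions these messages fail to distinguish. We consider a region of arbitrary topology with one tie-line, no shunts, constant-power loads, and generators with quadratic costs and fixed reactive outputs. The bus data are assumed generic, and the lines either generic or of a common R/X ratio. We prove that, among all such regions with generic bus data, the tie-line response determines the graph, every admittance, and the location and cost curvature of every marginal generator. The net-demand intercepts are determined up to an explicit group of reflections, which for generic lines consists of the reflections at pendant load buses. If the messages are exact, the iterates are regular rank-one solutions, and the neighbor slightly dithers its own messages, then a number of iterations linear in the size of the region almost surely determines the response.**

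***Index Terms*— distributed algorithms, identifiability, power systems, privacy**

## I. INTRODUCTION

When competing operators share a power network, distributed optimization allows them to solve the OPF problem without handing over their models. Devane and Lestas [1], [2] study two such schemes for the semidefinite relaxation [3] on a tree of regions. In both, a region reports only the active power, reactive power and squared voltage magnitude at the midpoint of each tie-line. It is natural to ask what a rival can deduce from these numbers, particularly about generation costs.

Published inference results require considerably more information. In the attack model of [4], which uses the linear DC approximation, the adversary knows every parameter except one load. The identification method of [5] meters every bus with nonzero injection, and that of [6] meters every leaf of a radial feeder. Boundary recovery results for linear and nonlinear resistor networks [7], [8] use many terminals.

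In this paper, we will classify the regions that respond identically at a single tie-line, under the assumptions listed in the abstract. The observer is given neither the topology nor the number of buses. With generic lines, the only ambiguity is one binary choice for each pendant load bus. The results concern exact data, and we claim neither numerical stability nor an efficient reconstruction.

As in [9], nonlinearity is what makes recovery possible. We also borrow the complexified power flow equations of [10], their power series solution [11], the energy function idea of [12], an argument with logarithmic differentials in the style of [13], and the parameter counting of [14].

Section II defines the response of a region. The classification and the bound on the number of messages are proved in section III. Section IV gives examples, and section V concludes.

## II. TIE-LINE MESSAGES

We consider a leaf of the tree of regions. It is a connected simple graph with $m$ lines on the buses $0,1,\ldots,n$. The dummy bus $0$ is joined only to bus $1$, by half of the tie-line. There are no shunts, and each admittance $y_e$ lies in the quadrant $\mathcal Q=\{y\neq0:\operatorname{Re}y\ge0,\ \operatorname{Im}y\le0\}$. We use the following notation:

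- The matrix $Z$ is the inverse of the admittance matrix with row and column $0$ deleted.
- The power entering at bus $0$ is $S=P+iQ$. The squared voltage magnitude there is $v$, and $t=1/v$.
- The net complex load at bus $k\ge1$ is $s_k$.

At each iteration of the schemes in [1], the region solves
$$\min_{W}\ \sum_k f_k(P_{G_k})+\boldsymbol\lambda\cdot\mathbf T(W)+\tfrac{\rho}{2}\|\mathbf T(W)-\mathbf z\|_2^2\tag{1}$$
over its relaxed feasible set, and sends $\mathbf T=(P,Q,\pm v)$. The unregularized scheme has $\rho=0$. If the neighbor sends $\mathbf T'$ and the step size is $\alpha>0$, then $\boldsymbol\lambda$ increases by $\alpha(\mathbf T+\mathbf T')$ and $\mathbf z$ by $\rho\alpha(\mathbf T-\mathbf z)$. We take $\rho$, the step sizes and the initial values to be public. The neighbor then knows the effective price $\hat{\boldsymbol\lambda}=\boldsymbol\lambda+\rho(\mathbf T-\mathbf z)$. We write $\nu=\hat\lambda^P+i\hat\lambda^Q$.

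Let $u$ and $x$ be the bus voltages and load currents divided by the voltage at bus $0$. Treating their conjugates as independent variables $w$ and $\tilde x$, the power flow equations are
$$u=\mathbf 1-Zx,\quad w=\mathbf 1-\tilde Z\tilde x,\quad u_k\tilde x_k=ts_k,\quad w_kx_k=t\tilde s_k.\tag{2}$$
Here $\tilde Z$ is built from admittances $\tilde y$, and physically $\tilde y=\bar y$ and $\tilde s=\bar s$. We abbreviate (2) as $\Pi(x,\tilde x)=tb$, where $b=(s,\tilde s)$.

The map $\Pi$ is invertible near the origin. Let $\eta(a)$ be the value of $\sum_kx_k$ at this local inverse, and let $\eta_j$ be its homogeneous part of degree $j$. The coefficients of $\eta_j$ are integer polynomials in $Z$ and $\tilde Z$, and $\eta_1(b)=\sum_k\tilde s_k$. The tie-line power is $S(t,s)=\overline{\eta(ts,t\bar s)}/t$.

We call a generator *marginal* if its active output is strictly within its limits. All other active outputs and all reactive outputs are assumed constant, for example because they are at a limit. They are included in the fixed loads $d_k$. For a marginal generator with cost $c_2P_G^2+c_1P_G$, where $c_2>0$, we set
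$$\kappa_k=1/(2c_2),\qquad \sigma_k=d_k+\kappa_kc_1.$$
At the other buses we set $\kappa_k=0$ and $\sigma_k=d_k$. Thus $\sigma_k$ is the *intercept* of the net demand at bus $k$ as a function of its nodal price, and $-\kappa_k$ is the slope. Apart from the limits, problem (1) depends only on the data $(y,\sigma,\kappa)$, which we identify with the region.

Stationarity of (1) in the marginal outputs reads
$$s_k=\sigma_k-\kappa_k\operatorname{Re}\big(\bar\nu D_k(t,s)\big),\qquad D_k=\partial S/\partial\operatorname{Re}s_k.\tag{3}$$
Since $D_k(0,s)=1$, this has a unique power series solution $s(t,\nu)$ in $t$, with coefficients polynomial in $\nu,\bar\nu$. The *response* of the region is
$$\mathcal S(t,\nu)=S(t,s(t,\nu)).$$
Its *high-voltage branch* is its continuation in $t\ge0$, at fixed $\nu$, for as long as (2) and (3) have nonsingular Jacobians.

An iteration is *regular* if the optimum of (1) has rank one, lies on this branch, and has no binding voltage or flow limit. This is the situation at light load and positive prices, when those limits are slack. Indeed, for small $t$ the nodal multipliers are close to $\nu$. The dual matrix restricted to buses $1,\ldots,n$ is then close to a grounded Laplacian with weights $\operatorname{Re}(\nu y_e)>0$. The full dual matrix annihilates the voltage vector, so it is positive semidefinite of corank one, which is the rank-one certificate of [3].

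## III. GUARANTEED DISCLOSURE RESULT

### A. Statement

We call $b$ *generic* if its entries are algebraically independent over $K=\mathbb Q(y,\tilde y)$. The intercepts are generic if $(\sigma,\bar\sigma)$ is, which holds for almost every $\sigma$, whatever the lines. The lines are *generic* if $y,\bar y$ are algebraically independent over $\mathbb Q$. They are *homogeneous* if $y_e=e^{-i\varphi}g_e$ with all $g_e>0$.

A *block* is a bridge or a maximal 2-connected subgraph, and its *root* is its bus nearest to $0$. A bus is *behind* $k$ if $k$ separates it from $0$. Let $\hat s_k$ be the total load at and behind $k$. The map $s\mapsto\hat s$ is triangular and invertible.

Consider a block other than the tie-line. Suppose that its lines, and all lines behind its non-root buses, have a common argument $-\varphi$. The *reflection* in this block is the map
$$\hat s_k\mapsto e^{2i\varphi}\,\overline{\hat s_k}\quad\text{at its non-root buses},$$
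with every other $\hat s_k$ unchanged. Reflections are commuting real-linear involutions. For homogeneous lines, every block except the tie-line has one. For generic lines, only the lines ending at a pendant bus $k\ge2$ do. We write $\mathbf e_k$ for the $k$th unit vector.

*Theorem 1:* Consider two regions as in section II, of any sizes and topologies, both with generic intercepts. Suppose that the lines of the first are generic or homogeneous. Then the regions have the same response if and only if, after relabeling buses, the following hold:

1) *Network:* Their graphs coincide and $y'=y$.
2) *Generators:* They satisfy $\kappa'=\kappa$.
3) *Intercepts:* They satisfy $\sigma'=R\sigma$ for a product $R$ of reflections such that $R\mathbf e_k=\mathbf e_k$ whenever $\kappa_k>0$.

For generic lines there are therefore exactly $2^q$ possibilities, where $q$ is the number of pendant buses $k\ge2$ without a marginal generator. No genericity is required of $\kappa$.

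*Theorem 2:* Suppose that messages are exact, and that the neighbor adds to each of its own messages an independent random vector with a density, however small its support. There is a rule, independent of the region, that assigns a response to each record of messages and has the following property. For any region with $g$ marginal generators, almost surely, if the record consists of $N\ge2n+2m+g+1$ regular iterations, each following a dithered message, then the rule returns the response of that region.

We first study fixed loads. The generators are treated in section III-E.

### B. Algebraic preliminaries

In this subsection, $\tilde y$ is either $\bar y$ or $y$. Let $F(X;a)$ be the monic minimal polynomial of $\sum_kx_k$ over $K(a)$, where $a=\Pi(x,\tilde x)$.

*Lemma 1:* The following hold:

1) The coefficients of $F$ are regular at $a=0$. The roots of $F(X;0)$ lie in $\mathbb Q(y)$ and include $1/Z_{jk}$ for every $Z_{jk}\ne0$. In particular, they generate $\mathbb Q(y)$.
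2) For generic $b$, the polynomial $F(X;tb)$ is the minimal polynomial of $\eta(tb)$ over $\mathbb C(t)$.
3) Suppose that $y=Y(y^\circ)$, with $Y$ rational over $\mathbb Q$ and $y^\circ$ algebraically independent over $\mathbb Q$. Put $\tilde y=Y(\tilde y^\circ)$ with $\tilde y^\circ$ variable. Then the resulting polynomial $F(X;a,\tilde y^\circ)$ has coefficients regular at $(0,y^\circ)$.

*Proof:* 1) Take any sequence $(x,\tilde x)$, possibly unbounded, along which $\Pi\to0$. On a subsequence there are index sets $I,J$ such that $u_k\to0$ on $I$, $\tilde x_k\to0$ off $I$, $w_k\to0$ on $J$, and $x_k\to0$ off $J$. Hence
$$Z_{IJ}x_J\to\mathbf 1,\qquad \tilde Z_{JI}\tilde x_I\to\mathbf 1.$$
The range of a matrix is closed, and $\tilde Z$ is $Z$ or $\bar Z$. So $\mathbf 1=Z_{JI}\xi$ for some $\xi$ with entries in $\mathbb Q(y)$. By the symmetry of $Z$,
$$\sum_kx_k=\xi^TZ_{IJ}x_J+o(1)\to\xi^T\mathbf 1\in\mathbb Q(y).$$

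For generic $a$, every root of $F(X;a)$ is a value of $\sum_kx_k$ on $\Pi^{-1}(a)$. The coefficients of $F$ are therefore rational functions bounded near $0$, and so are regular there. By continuity, the roots of $F(X;0)$ lie in $\mathbb Q(y)$.

The identity $F(\sum_kx_k;\Pi(x,\tilde x))=0$ now holds wherever $\Pi$ is small. The point $x=\mathbf e_k/Z_{jk}$, $\tilde x=\mathbf e_j/\tilde Z_{jk}$ has $\Pi=0$, and gives the root $1/Z_{jk}$.

2) The field $K(b,t)$ is purely transcendental over $K(tb)$, so $F(X;tb)$ is irreducible over it. The series $\eta(tb)$ has coefficients in $K(b)$. Any polynomial relation for it over $\mathbb C$ thus splits, in a basis of $\mathbb C$ over $K(b)$, into relations over $K(b)$.

3) We repeat the argument of 1) with $\tilde y^\circ\to y^\circ$. Since $y^\circ$ is generic, $\operatorname{rank}\tilde Z_{JI}\le\operatorname{rank}Z_{JI}$ along the sequence. The same bound holds for $[\tilde Z_{JI},\ \tilde Z_{JI}\tilde x_I]$, and hence for its limit $[Z_{JI},\ \mathbf 1]$. So $\xi$ exists as before. ∎

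*Lemma 2:* The Jacobian determinant of $(\eta_1,\ldots,\eta_{2n})$ with respect to $b$ is not identically zero.

*Proof:* Put $U=\tilde Zs$. Since $\eta(tb)=\sum_kt\tilde s_k/w_k$, we have
$$\eta(tb)=\sum_k\frac{t\tilde s_k}{1-tU_k}+O(\|\tilde s\|^2).\tag{4}$$
In the coordinates $(U,\tilde s)$, the part of the determinant of lowest degree in $\tilde s$ is $\prod_k\tilde s_k$ times a confluent Vandermonde determinant in $U$. This is nonzero. ∎

Suppose now that two systems satisfy $\eta(tb)=\eta'(tb')$ with $b,b'$ generic. Lemma 1 gives the first two of the equalities
$$F(X;tb)=F'(X;tb'),\qquad \mathbb Q(y)=\mathbb Q(y'),\qquad n=n'.\tag{5}$$
The third follows from Lemma 2, since the values $\eta_j(b)$ have transcendence degree $2n$ over $K=K'$.

### C. Symmetric systems

We call (2) *symmetric* if $\tilde y=y$, where $y$ may be complex. In that case $\sum_k(w_k\,dx_k-\tilde x_k\,du_k)=\sum_kdx_k$. Along the solution curve $a=tb$, this gives
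$$\frac{d\eta}{t}=\sum_k\big(\tilde s_k\,d\log x_k-s_k\,d\log u_k\big).\tag{6}$$
The left side is visible from the tie-line, while the coefficients on the right are the hidden loads.

*Lemma 3:* For a symmetric system, the following hold:

1) For generic $b$, the residues of $d\eta/t$ on the Riemann surface of $\eta(tb)$ span the same $\mathbb Q$-vector space as the entries of $b$.
2) If $c\in\mathbb C^{2n}$ and $F(X;tc)$ is independent of $t$, then $c=0$.

*Proof:* 1) Let $\mathcal X$ be the compact Riemann surface with function field $\mathbb C(t,x,\tilde x)$. Pulling back to $\mathcal X$ multiplies residues by positive integers, so we may work there. By (6), the residue at a point $p$ is
$$r_p(b)=\sum_k(\tilde s_k\operatorname{ord}_px_k-s_k\operatorname{ord}_pu_k).$$
We regard $r_p$ as a linear form with integer coefficients. It suffices to show that these forms span all linear forms.

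If they do not, some nontrivial monomial $\prod_ku_k^{c_k}x_k^{c_k'}$ has no zeros or poles, and is constant. Near $t=0$ it is proportional to
$$t^{\sum_kc_k'}\big(1+t(c'^TZs-c^TZ\tilde s)+O(t^2)\big).$$
Since $b$ is generic and $Z$ is invertible, this forces $c=c'=0$, a contradiction.

2) Fix a generic $b$. At a point with $t(p)\ne0,\infty$, equation (6) shows that $d\eta$ has at most a simple pole. An exact differential has no simple pole. Hence $\eta$ is finite at $p$ and $r_p(b)=0$, so the form $r_p$ vanishes.

At the remaining points put $\beta_p=r_p/\operatorname{ord}_pt$. Then (6) gives $\eta=\eta(p)+\beta_p(b)t+o(t)$ above $t=0$, and $\eta=\beta_p(b)t+o(t)$ above $t=\infty$. These branches are the roots of $F(X;tb)$.

Since $b$ is generic, it follows that $F(X;a)$ is a polynomial in $(X,a)$. Its highest homogeneous part is $\prod(X-\beta_p(a))$, over the branches at infinity. Its lowest homogeneous part at a root $(X_0,0)$ is a nonzero multiple of $\prod(X-X_0-\beta_p(a))$, over the branches through that root.

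If $F(X;tc)=F(X;0)$, then comparing these parts gives $\beta_p(c)=0$ for every such $p$. Thus all the forms $r_p$ vanish at $c$, and $c=0$. ∎

A *flip* chooses a set of blocks, not including the tie-line, and exchanges $\hat s_k$ with $\hat{\tilde s}_k$ at their non-root buses.

*Proposition 1:* Consider two symmetric systems with admittances in $\mathcal Q$ and generic $b,b'$. Then $\eta(tb)=\eta'(tb')$ if and only if, after relabeling, $y'=y$ and $b'$ is a flip of $b$. A flip exchanges $u_j/u_k$ with $w_j/w_k$ on the lines of the chosen blocks, and preserves these ratios on the other lines.

*Proof:* Put $\ell=(\log u,\log w)$, with $u_0=w_0=1$, and define
$$\Phi(\ell)=\sum_{\text{lines }jk}y_{jk}(u_j-u_k)(w_j-w_k).$$
Equations (2) say that $a=-\nabla\Phi(\ell)$, and they give $\eta=\Phi+\eta_1$. The function $\Phi+a\cdot\ell$ has gradient $\ell$ with respect to $a$. Euler's identity then yields
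$$\ell(a)=-\sum_{j\ge2}\frac{\nabla\eta_j(a)}{j-1}.\tag{7}$$

Suppose that $\eta(tb)=\eta'(tb')$. By Lemma 3, $b'=Mb$ for an invertible rational matrix $M$. By (5) and genericity, $\eta(a)=\eta'(Ma)$ for all small $a$. Hence (7) gives $\ell(a)=M^T\ell'(Ma)$. As $a\mapsto\ell$ is locally invertible, we obtain
$$\Phi'(\ell')=\Phi(M^T\ell')$$
identically. Both sides are finite sums of exponentials, so their terms agree.

Write $\log u_k=\mu_k+\theta_k$ and $\log w_k=\mu_k-\theta_k$. The terms of $\Phi$ are of two kinds:

- Each bus $k$ gives the exponent $2\mu_k$, with coefficient $\sum_jy_{jk}\in\mathcal Q$.
- Each line $jk$ gives the two exponents $\mu_j+\mu_k\pm(\theta_j-\theta_k)$, with coefficient $-y_{jk}\in-\mathcal Q$.

Bus terms therefore match bus terms. After a relabeling that fixes bus $0$, we have $\mu'=\mu$.

The two exponents of a line $jk$ of the second system sum to $2\mu_j+2\mu_k$. In the first system, two line exponents have this sum only if they are the two belonging to a line $jk$. Thus the graphs and admittances agree, and $\theta_j'-\theta_k'=\pm(\theta_j-\theta_k)$ on each line. Summing around a cycle shows that the sign is constant on the cycle, and hence on each block.

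Each bus $k\ge1$ is a non-root bus of exactly one block, whose root we call $k^*$. Then
$$b\cdot\ell=\sum_k(s_k+\tilde s_k)\mu_k+\sum_k(\hat s_k-\hat{\tilde s}_k)(\theta_k-\theta_{k^*}).$$
Since $b\cdot\ell=b'\cdot\ell'$, the map $M$ exchanges $\hat s_k$ and $\hat{\tilde s}_k$ on exactly the blocks with negative sign. The tie-line is not among them, because $\eta_1=\hat{\tilde s}_1$ is preserved.

Conversely, such sign changes preserve $\eta_1$ and the summand of $\Phi$ belonging to each line. They therefore carry solutions to solutions and preserve $\eta$. ∎

### D. Generic lines

Identity (6) fails when the R/X ratios differ. We shall specialize $\bar y$ to $y$, apply Proposition 1, and then determine which flips persist.

*Proposition 2:* Suppose that two regions have generic intercepts, that the first has generic lines, and that $S(t,\sigma)=S'(t,\sigma')$. Then, after relabeling, $y'=y$ and $\sigma'=R\sigma$ for a product $R$ of reflections. Conversely, every such $R$ satisfies $S(t,Rs)=S(t,s)$ for all $s$.

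*Proof:* We begin with the converse. Let a pendant bus have load $s$, squared voltage $\tau$ and line impedance $\zeta$. Its neighbor has squared voltage $|\tau+\zeta\bar s|^2/\tau$ and supplies the power $s+\zeta|s|^2/\tau$. The reflection $s\mapsto(\zeta/\bar\zeta)\bar s$ preserves the first expression. It changes the second by a constant, which the change in the neighbor's load cancels.

For the direct statement, put $b=(\sigma,\bar\sigma)$ and $b'=(\sigma',\bar\sigma')$.

*Step 1: Specialization.* By (5), $y'=Y(y)$ and $\bar y'=Y(\bar y)$, with $Y$ rational over $\mathbb Q$. A homomorphism from a subring of a field to an algebraically closed field extends to a place of that field [15, Ch. VII]. There is therefore a place $\psi:\mathbb C\to\mathbb C\cup\{\infty\}$ that fixes $\mathbb Q(y,b)$ and sends $\bar y$ to $y$. It also sends $\bar y'$ to $y'$.

We claim that $\psi(b')$ is finite. Otherwise, there is an entry $\gamma$ of $b'$ such that $\psi(1/\gamma)=0$ and $c=\psi(b'/\gamma)$ is finite and nonzero. Comparing the coefficients of $t^j$ in (5) gives
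$$F_j'(X;b'/\gamma,\bar y)=\gamma^{-j}F_j(X;b,\bar y),$$
where the subscript denotes the part of degree $j$ in $a$. Part 3) of Lemma 1 allows us to apply $\psi$, which shows that $F'(X;tc,y)$ is independent of $t$.

The minimal polynomial of the symmetric system with lines $y'$ divides $F'(X;a,y)$, and both are monic and regular at $a=0$. Its roots along $a=tc$ thus lie in a fixed finite set, so it too is independent of $t$. Lemma 3 gives $c=0$, a contradiction.

We may now apply $\psi$ to $\eta_j(b)=\eta_j'(b')$. This gives the same equalities for the two symmetric systems, with loads $b$ and $\psi(b')$. By Lemma 2 their common values have transcendence degree $2n$ over $\mathbb Q(y)$, so $\psi(b')$ is generic. Proposition 1 shows that, after relabeling, $y'=y$ and $\psi(b')=Mb$ for a flip $M$.

*Step 2: The flip determines $b'$.* Suppose that $b''$ is another solution with $\psi(b'')=Mb$. Factoring the differences $\eta_j(b')-\eta_j(b'')$ for $j\le2n$ gives $J(b'-b'')=0$, where $\psi(J)$ is the Jacobian matrix of the symmetric system at $Mb$. This is nonsingular by Lemma 2, so $b'=b''$.

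Products of reflections specialize to flips of pendant lines. It remains to prove that $M$ flips no other block.

*Step 3: A first-order condition.* By Lemma 2, $b'$ is algebraic over $\mathbb Q(y,\bar y,b)$. For any line $e$, the derivation $\partial/\partial\bar y_e$ of this field therefore extends to $b'$. Write $\partial_e$ for the partial derivative with respect to $\tilde y_e$. Differentiating $\eta_j(b)=\eta_j(b')$ and applying $\psi$ to the minors, we find that the matrix with rows
$$\big(\partial_e\eta_j(b)-\partial_e\eta_j(Mb),\ \ \nabla\eta_j(Mb)\big),\qquad j\ge1,\tag{8}$$
has rank at most $2n$ at $\tilde y=y$. Since $(y,b)$ is generic, this holds identically. In particular, it holds when $y$ is positive on a spanning tree and zero elsewhere. For such $y$ and generic $b$, Lemma 2 shows that the first column of (8) is a linear combination of the others.

To interpret this, perturb $\tilde y_e$ by $\epsilon$ and $b$ by $\epsilon\delta$. Let $\Delta$ denote the difference across $e$. Then (2) becomes
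$$\nabla\Phi+tb+\epsilon(\chi+t\delta)=0,\qquad\text{where }\chi\cdot d\ell=\Delta w\,d\Delta u.$$
At $\epsilon=0$, symmetry of the Hessian of $\Phi$ gives $\partial_\epsilon\Phi=-tb\cdot\partial_\epsilon\ell=-t(\chi+t\delta)\cdot\partial_t\ell$. Hence
$$-t^{-2}\,\partial_\epsilon\eta\,dt=t^{-1}\Delta w\,d\Delta u+\delta\cdot d\ell-\eta_1(\delta)\,d\log t.$$
Let $u',w'$ be the solution for $Mb$, whose logarithms are linear in $\ell$. We conclude that
$$\omega=t^{-1}\big(\Delta w\,d\Delta u-\Delta w'\,d\Delta u'\big)\tag{9}$$
is a constant linear combination of $d\log t$ and the forms $d\log u_j$, $d\log w_j$.

*Step 4: The obstruction.* Suppose that $M$ flips a block that is not a pendant line. We can choose a spanning tree, rooted at $0$, with a bus $k$ that has a child $h$ and is joined to its own parent by a flipped line. For a bridge, any spanning tree will do. For a 2-connected block, we extend a path of length two that starts at its root. We take $e=kh$.

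For each bus $j\ge1$, let $\zeta_j$ be the impedance of the line to its parent $j^-$. Put $A_j=u_{j^-}/u_j$, $B_j=w_{j^-}/w_j$ and $v_j=u_jw_j/t$. Then (2) takes the branch flow form [16]
$$\begin{gathered}A_j=1+\zeta_j\tilde S_j/v_j,\qquad B_j=1+\zeta_jS_j/v_j,\qquad v_{j^-}=A_jB_jv_j,\\ S_j=s_j+\sum_{l:\,l^-=j}A_lS_l,\qquad \tilde S_j=\tilde s_j+\sum_{l:\,l^-=j}B_l\tilde S_l.\end{gathered}\tag{10}$$
We use $\tau=v_h$ as the parameter. By Step 3, $\omega$ is a constant combination of $d\log\tau$ and the forms $d\log A_j$, $d\log B_j$. Since $M$ exchanges $A_j$ and $B_j$ on flipped lines, we also have
$$\omega=\tau(A_h-1)(B_h-1)\,d\log(\Delta u/\Delta u').$$

Fix positive rational $\zeta_h,\zeta_k$ and a vector $b$ algebraically independent over $\mathbb Q$. First set every other $\zeta_j$ to zero in (10). Writing $c=\hat s_h$ and $\tilde c=\hat{\tilde s}_h$, we obtain $A_h=1+\zeta_h\tilde c/\tau$ and $B_h=1+\zeta_hc/\tau$. The function $A_k$ vanishes at the roots $\tau_1,\tau_2$ of
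$$\tau^2+\big(\zeta_h(c+\tilde c)+\zeta_k\hat{\tilde s}_k\big)\tau+\zeta_h(\zeta_h+\zeta_k)c\tilde c=0.$$
By genericity these roots are distinct and nonzero, and $A_h,B_h,B_k$ are finite and nonzero at both.

Each of $\tau,A_j,B_j$ therefore has the same winding number around small circles $\Gamma_1,\Gamma_2$ about $\tau_1,\tau_2$. On the other hand, $\Delta u/\Delta u'$ equals $B_k/A_k$ times a function that is finite and nonzero at both roots. So $\omega$ has the two *different* residues
$$-\zeta_h^2c\tilde c/\tau_1\qquad\text{and}\qquad-\zeta_h^2c\tilde c/\tau_2.$$

Let $\mathcal D$ be the Riemann sphere with small discs removed about $0$ and about the zeros and poles of $A_h,B_h,A_k,B_k$. We arrange that $\Gamma_1,\Gamma_2\subset\mathcal D$. Now give the other $\zeta_j$ small positive rational values. Equations (10) express $A_h,B_h,A_k,B_k$ in terms of $\tau$ and the remaining $A_j,B_j$. The equations for the latter form a contraction near $1$, uniformly on $\mathcal D$.

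We thus obtain an analytic solution on $\mathcal D$, uniformly close to the previous one. Near $\tau=\infty$ it is the solution defining $\eta$, so the relation of Step 3 continues to all finite $\tau\in\mathcal D$. The winding numbers are unchanged, whence $\oint_{\Gamma_1}\omega=\oint_{\Gamma_2}\omega$. But these integrals are close to $2\pi i$ times two different residues. This contradiction completes the proof. ∎

### E. Proofs of the theorems

*Proof of Theorem 1:* The coefficients of $\mathcal S$ are polynomials in $\nu,\bar\nu$. We may therefore expand at $\nu=0$, even if the generator limits would bind there. From (3),
$$\mathcal S(t,0)=S(t,\sigma),\qquad \frac{\partial\mathcal S}{\partial\bar\nu}(t,0)=-\frac12\sum_k\kappa_kD_k(t,\sigma)^2.\tag{11}$$

Suppose that the responses agree. For generic lines, the first identity and Proposition 2 give $y'=y$ and $\sigma'=R\sigma$.

For homogeneous lines, replace $x,\tilde x$ by $e^{i\varphi}x,e^{-i\varphi}\tilde x$. This gives a symmetric system with real admittances $g_e$ and generic loads $(e^{-i\varphi}\sigma,e^{i\varphi}\bar\sigma)$. By Lemma 1, the roots of the original $F(X;0)$ lie in $e^{-i\varphi}\mathbb R$. By (5) they include every finite $1/Z_{jk}'$, so the second region is homogeneous with the same $\varphi$. Proposition 1 applies, and its flips are the products of reflections in the original coordinates.

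In both cases, then, $y'=y$, $\sigma'=R\sigma$ and $S(t,Rs)\equiv S(t,s)$. Let $D[\delta]$ denote the derivative of $S(t,\cdot)$ at $\sigma$ in the direction $\delta$. The second identity in (11) gives
$$\sum_k\kappa_kD[\mathbf e_k]^2=\sum_k\kappa_k'D[R\mathbf e_k]^2.\tag{12}$$

Let $\mathcal K=\{k:R\mathbf e_k\ne\mathbf e_k\}$. We claim that the series $D[\mathbf e_k]^2$ for all $k$, together with $D[R\mathbf e_k]^2$ for $k\in\mathcal K$, are linearly independent. After conjugation their coefficients are polynomials in $b$ over $K$. Since $b$ is generic, it suffices to check independence at one complex value of $b$. We take $\tilde s=0$ and $s$ generic, where (4) gives
$$\overline{D[\delta]}=\sum_j\frac{\bar\delta_j}{1-tU_j}.$$

For $k\in\mathcal K$, the vector $R\mathbf e_k$ is supported on $k$ and the buses separating $k$ from $0$. Its $k$th entry is nonzero and its entries sum to one, so it has another nonzero entry. The corresponding square therefore has a nonzero residue at $t=1/U_k$. The squares $(1-tU_j)^{-2}$ have no residues.

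If a linear relation involved some indices in $\mathcal K$, we could choose one of them, $k$, with none of the others behind it. Its residue at $1/U_k$ could not cancel. The remaining squares have distinct poles, so the claim follows.

Equation (12) now gives $\kappa_k=\kappa_k'=0$ on $\mathcal K$ and $\kappa_k=\kappa_k'$ elsewhere. This proves 1)–3).

Conversely, under 1)–3) we have $S(t,\sigma'-\delta)=S(t,\sigma-\delta)$ for every real $\delta$ supported on the marginal generators. Equation (3) then gives the same $\delta$, and hence the same response, for both regions. ∎

*Proof of Theorem 2:* Let $\xi_l=(t,\operatorname{Re}\nu,\operatorname{Im}\nu)$ and $S^{(l)}$ be the values observed in the $l$th iteration. We say that a region *fits* the record if these points lie on its high-voltage branch, and the $3N$ coordinates of the $\xi_l$ are algebraically independent over the field generated by its real data. The rule returns the response of any region that fits.

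We first show that the true region fits almost surely. In a regular iteration, $\mathbf T$ and $\hat{\boldsymbol\lambda}$ are algebraic over the data and $\xi_l$. This follows from the nonsingularity of (2)–(3) and the stationarity of (1) in $v$. Hence $\boldsymbol\lambda$ is algebraic over $E(\xi_l)$, where $E$ is generated by the data, $\rho$, the current $\mathbf z$ and the earlier $\xi_j$.

The latest dither shifts $\boldsymbol\lambda$ by a vector that has a density and is independent of the countable field $E$. The three entries of $\boldsymbol\lambda$ are thus almost surely algebraically independent over $E$, and so are those of $\xi_l$.

Now let $E_l$ be the field generated by the first $l$ observations. Each step raises the transcendence degree by at least three, while $E_N$ has transcendence degree at most $3N+2n+2m+g$. For some $l$, therefore, $S^{(l)}$ is algebraic over $E_{l-1}(\xi_l)$. Choose an irreducible polynomial $H$ over the algebraic closure of $E_{l-1}$ with $H(\xi_l,S^{(l)})=0$.

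For any region that fits, $H(\xi,\mathcal S(\xi))$ is an algebraic function that vanishes at a point generic over its field of definition. It therefore vanishes identically. Since $\xi_l$ is generic, $S^{(l)}$ is a simple root of $H(\xi_l,\cdot)$. All fitting regions thus have the same response near $\xi_l$. Continuing to $t=0$ shows that their Taylor coefficients in $t$ agree for an open set of $\nu$, and hence for all $\nu$. ∎

## IV. EXAMPLES

### A. A single bus

For $n=1$ and $\tilde y=y$, we have
$$F(X;tb)=X^2-\big(y+t(\tilde s-s)\big)X+ty\tilde s.$$
At $t=0$ the roots are $0$ and $y$, corresponding to an open circuit and a short circuit. The residues of $d\eta/t$ there are $\tilde s$ and $-s$. The algorithm never approaches the short circuit, but its messages determine that branch by analytic continuation.

### B. A feeder and a ring

Consider the path $0,1,2$, with no marginal generator, and let the impedance of the last line have argument $\pi/4$. The load patterns
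$$(s_1,s_2)=(2+4i,\ 3+i)\qquad\text{and}\qquad(4+2i,\ 1+3i)$$
are related by a reflection, so they have the same response. For generic data, Theorem 1 shows that such a pair is the only ambiguity, and that a marginal generator at bus $2$ removes it.

Next let buses $1,\ldots,n$ form a ring, with generic intercepts. If the lines are generic, the response determines $(y,\sigma,\kappa)$ uniquely. If they are homogeneous with $\varphi\ne0$, there is one alternative when buses $2,\ldots,n$ have no marginal generator, and none otherwise.

### C. The need for generic intercepts

Any line may be subdivided by an unloaded bus. A pendant load bus with data $(y,s)$ may also be replaced by two with data $(y/2,s/2)$. Neither change affects the response. Theorem 1 would therefore be false without a restriction on the second region.

## V. CONCLUSIONS

We have classified the regions with generic intercepts that respond identically at one tie-line, when the lines are generic or homogeneous. The graph, the admittances, and the locations and cost curvatures of the marginal generators are all disclosed. The intercepts are hidden only up to explicit reflections. With exact messages, regular iterations and an arbitrarily small dither, a linear number of iterations determines the response.

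Exchanging only three numbers per iteration therefore provides no guarantee of confidentiality by itself. We have not treated shunts, freely varying reactive outputs, or regions with several tie-lines, and the protection offered by finite precision remains to be quantified.
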